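# In a random ecology, three coexisting types are exponentially more powerful than two

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaznatcheev showed that frequency-dependent selection lets a population adapt to the Parity environment, which is impossible in Valiant's model of evolution. That population never holds more than a resident and one invader. But its ecology is a very convenient one: the challenge that an organism poses to others is a copy of its own genotype.

I ask what remains of the speed-up when nobody chooses the ecology, so that each new mutant sheds a challenge drawn at random from the abiotic environment. The answer depends on how many types can be present at once. Provided that no single challenge is common, two types can adapt to exactly the environments that are learnable from statistical queries. Three types can adapt to exactly those that are PAC-learnable. So Parity takes exponential time with two types and polynomial time with three.

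Beyond three, diversity substitutes for genome length. A community of $k$ asexual types with $L$-bit genomes can work as one learner with about $kL$ bits of memory, although its members interact only through fitness. For Parity on $n$ bits, the threshold between exponential and polynomial time lies at $kL=\Theta(n^2)$.

---

Populations remember. We usually place this memory in the genome, and when mutations are rare we picture one genome being edited by one substitution at a time. Only two types matter in that picture. This article is about the computational power that the picture leaves out.

In Valiant [1]'s strict algorithmic Darwinism, fitness is average performance on a fixed distribution of challenges. Feldman [2] showed that this has the power of correlational statistical queries (CSQ). That is weaker than Kearns [3]'s statistical queries (SQ), which are in turn weaker than PAC-learning from examples. Kaznatcheev [4] extended the model by letting organisms shed challenges for each other, and proved that mutation-limited dynamics then adapt to Parity.

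In that proof, a mutation changes the shed challenge in a known way, so the population can in effect choose which questions to put to its environment. But a real mutant has little control over its waste products. So I keep the fitness function and Moran process of [4], and give every new mutant an independent random challenge. This *random ecology* is an analogue of Kingman [5]'s house of cards and of the random mutant games of Huang et al. [6].

Call a family of environments *diffuse* if every challenge has negligible probability. Full definitions are in Section 1.

**Theorem 1.** *In a random ecology, a diffuse family of environments is*

*(a) adaptable-to with two types if and only if it is SQ-learnable;*

*(b) adaptable-to with $k$ types, for any polynomially bounded $k\ge3$, if and only if it is PAC-learnable.*

Further types matter when genomes are short.

**Theorem 2.** *There are constants $C,\kappa>0$ such that the following holds for Parity in a random ecology with $k$ types and genotypes of $L\ge Cn$ bits.*

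*(a) If $k\ge3$ and $kL\ge Cn^2$, then Parity is adaptable-to.*

*(b) If $k=2$ or $kL\le n^2/100$, then every evolutionary algorithm with time, population size and selection strength at most $2^{\kappa n}$ reaches error at most $1/4$ on a random parity with probability only $2^{-\Omega(n)}$.*

Decision lists over arbitrary distributions are SQ-learnable [3] but not adaptable-to in the strict model [2]. Appending $n$ uniform irrelevant bits makes them diffuse. It changes neither fact, because queries and hypotheses can be averaged over those bits. This gives a hierarchy.

**Corollary 3.** *On diffuse families, strict algorithmic Darwinism is strictly weaker than a random ecology with two types, which is strictly weaker than one with three types.*

Several ingredients come from earlier work. Storing a learner's state in the genotype is Feldman [2]'s method, and Feldman [7] reached SQ by a different route, through non-linear loss functions. The link between SQ and extracting few bits from each example is due to Ben-David and Dichterman [8] and Steinhardt, Valiant, and Wager [9]. The bound on $kL$ is a reduction to Raz [10]'s theorem on memory. Abbe et al. [11] found a related transition from SQ to PAC for gradient descent, also by recovering examples bit by bit.

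The closest result on diversity is by Brandenberger, Doron-Arad, and Mossel [12], who use parity to show that a genetic algorithm can need a large pool. Their candidates are labelled examples, which an operator adds together. Here no operator sees an example or more than one genome. The main work is to make selection itself keep a community together, copy examples into genomes, and carry messages between types.

## 1 Random ecology: challenges that nobody chose

**Abiotic environment ($(D,f)$):** Challenges $z\in\{0,1\}^n$ come from a distribution $D$, and the correct response is $f(z)\in\{-1,1\}$. An *example* is a pair $(z,f(z))$ with $z\sim D$. A family is diffuse if $D(z)\le\nu$ for all its distributions and all $z$, where $\nu=n^{-\omega(1)}$. In Parity, $D$ is uniform and $f(z)=(-1)^{s\cdot z}$ for a hidden string $s$.

**Genotypes ($x$) and phenotypes ($g_x$):** As in [2], responses may be randomized, and $g_x(z)\in[-1,1]$ is the mean response of genotype $x$. Its abiotic fitness is $w_x=\mathbb E_D[g_xf]$ and its error is $(1-w_x)/2$.

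**Types and shed challenges ($z_x$):** Every mutation founds a new type. That type receives an independent challenge $z_x\sim D$, which all of its unmutated descendants shed. The initial type receives its challenge in the same way. This is an infinite-alleles assumption: a lost type never returns, even if its genotype does.

**Fitness ($\omega$):** There are $M\ge2$ individual organisms, or tokens. As in Equations 5 and 6 of [4], each token meets the challenges of all the others. The fitness of token $a$ is

$$\omega_a=(1-b)\,w_a+\frac{b}{M-1}\sum_{a'\ne a}g_a(z_{a'})f(z_{a'}).\tag{1}$$

Fix any biotic strength with $n^{-O(1)}\le b\le1/4$.

**Dynamics with $k$ types:** The population starts monomorphic and runs for $T$ rounds. Each round has two parts.

1. If fewer than $k$ types are present, a uniformly random token is offered to a randomized *mutator*. The mutator sees only that token's genotype. It either does nothing or turns the token into a new type with a genotype of its choice.
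2. There are $\Delta$ birth-death events. In each, a parent is drawn with probability proportional to $e^{\beta\omega_a}$, and its copy replaces a uniformly random token.

The case $k=2$ is the mutation-limited regime, where each invasion is resolved before the next begins.

**Adaptable-to families:** An evolutionary algorithm specifies the initial genotype, the map $x\mapsto g_x$, the mutator, and $M,\beta,\Delta,T$. It may use a random *seed*, drawn once and independently of the environment. The seed never changes and is not counted in the genotype length $L$.

A family is *adaptable-to with $k$ types* if, for every inverse-polynomial $\epsilon$, some algorithm with polynomial parameters and polynomial-time maps has this property: for large $n$ and every environment in the family, with probability $1-\epsilon$ the final population is monomorphic and has error at most $\epsilon$.

I use the same convention for polynomial-time learning. A PAC-learner sees examples. An SQ-learner can only request $\mathbb E[\phi(z,f(z))]$, up to an inverse-polynomial tolerance $\tau$, for efficiently computable $\phi$ with values in $[-1,1]$.

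## 2 Parity is hard for two types and for small communities

Let $\Lambda\ge\max(n,M,\beta,\Delta,T)$ and $\eta=\Lambda^{-4}$. Changing every fitness by at most $\eta$ changes each parent's probability by a factor of at most $e^{2\beta\eta}$. By coupling one event at a time, the law of the whole process changes in total variation by at most

$$2\beta\eta T\Delta\le2/\Lambda.\tag{2}$$

Say that a learner *simulates* an evolutionary algorithm if it outputs a list of genotypes whose law is within $O(1/\Lambda)$ of the list present at the end. Both simulations below take polynomial time when the evolutionary algorithm does.

**Proposition 4.** *An algorithm with $k$ types can be simulated from a stream of $\Lambda^{O(1)}$ examples, keeping only $k(L+n+O(\log\Lambda))$ bits besides the seed between examples.*

*Proof.* For each living type, store its genotype, labelled challenge, abundance, and an estimate of $w_x$. When a type is founded, use one example as its challenge. Use $\Lambda^{O(1)}$ further examples to estimate $w_x$, keeping a running sum of $O(\log\Lambda)$ bits. By Hoeffding's inequality, all estimates are within $\eta$ except with probability $1/\Lambda$. The stored data give every fitness to within $\eta$, so Equation 2 applies. □

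A resident can face many invaders, and together these contests can reveal its whole challenge. But with two types, only the identity of the successful invader is passed on.

**Proposition 5.** *An algorithm with two types can be simulated with $\Lambda^{O(1)}$ statistical queries of tolerance $\Lambda^{-O(1)}$.*

*Proof.* The *reign* of a type $x$ begins with the first round that starts with $x$ alone. It lasts until the next reign begins or the process ends. Every mutant in this reign is a mutant of $x$.

**Two questions per example:** At the start of a reign, draw in advance the mutator's output $y_t$ for each remaining round $t$. It will be used only if that round starts with $x$ alone. Estimate $w_x$ and all $w_{y_t}$ to within $\eta$ by statistical queries.

Give each $y_t$ a fresh hidden example $(z,\ell)$. Ask that example for the pair $(g_x(z)\ell,\ g_{y_t}(z)\ell)$, rounded to within $\eta$.

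Now draw the coins for all birth-death events of the reign. With the estimated and rounded payoffs, the course of the reign is a known function of the example belonging to $x$. Ask that example for just the outcome. This is either the identity of the next resident and the round in which its reign starts, or the final list of genotypes. There are at most $(T+1)^2$ outcomes.

By Equation 2, this procedure simulates the algorithm. It uses at most $T^2+1$ examples. Each is asked at most two questions, once as mutant and once as resident, and each question has at most $R=\Lambda^{O(1)}$ answers.

**Answering without examples:** This step follows [8, 9]. Given all answers so far, the examples are independent, and each is conditioned only on its own answers. Suppose that a question $\phi$ is put to an example known to lie in a set $B$. Query $\Pr[B\text{ and }\phi=v]$ for every $v$, replace negative estimates by zero, and sample in proportion to the estimates.

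The result is within $R\tau/\Pr[B]$ of the true conditional law. For a first question, $\Pr[B]=1$. For a second question, averaging over the at most $R$ possible sets $B$ bounds the error by $R^2\tau$. The total error is at most $2(T^2+1)R^2\tau$, which is at most $1/\Lambda$ for a suitable $\tau=\Lambda^{-O(1)}$. □

The sign of a phenotype with error $\epsilon$ has error at most $2\epsilon$. So Propositions 4 and 5, with $\Lambda$ a large enough polynomial, prove the "only if" directions of Theorem 1.

*Proof of Theorem 2(b).* Take $\Lambda=2^{\kappa n}$ with $\kappa$ small. By Parseval's identity, a phenotype has error at most $1/4$ for at most four parities.

Suppose $k=2$. Write each query of Proposition 5 as $\phi_0(z)+\ell\phi_1(z)$. By Parseval again, $\mathbb E[\phi_0]$ is a valid answer for all but $\tau^{-2}$ values of $s$. Let the oracle give this answer whenever it is valid. Except with probability $\Lambda^{O(1)}2^{-n}$, the output then agrees with a list of at most two genotypes that is independent of $s$. So evolution succeeds with probability at most $\Lambda^{O(1)}2^{-n}+O(1/\Lambda)$.

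Suppose $kL\le n^2/100$. Raz [10] proved that there is an $\alpha>0$ such that any learner, even a non-uniform one, with $n^2/25$ bits of memory and $2^{\alpha n}$ examples finds a uniformly random $s$ with probability $O(2^{-\alpha n})$. For small $\kappa$, Proposition 4 uses at most $3kL\le n^2/25$ bits and at most $2^{\alpha n}$ examples.

Let that simulator pick a random final genotype and then one of its at most four good parities. Its seed and coins can be fixed by averaging. So evolution succeeds with probability at most $4k\cdot O(2^{-\alpha n})+O(1/\Lambda)$, and here $k\le n$. □

## 3 Representation: communities as machines

For the positive results, I first put learners into a form that selection can carry out.

**Community machines:** A community machine has $K$ processors. Each holds a *state* and an example. Each state names a *signal* from an alphabet $\Sigma$ and has a list of *rules*.

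A rule of processor $i$ consists of a processor $j$ (possibly $i$), a predicate $\phi$, and a new state. It is *enabled* if $\phi$ holds for the example and signal of $j$. Firing the rule puts $i$ in the new state and replaces the example of $i$ by a fresh one. So a processor cannot change state without losing its example, just as a lineage cannot mutate without losing its challenge.

I require the following:

- Exactly one rule is enabled at each step until some processor enters a halting state, which names a hypothesis. After that, none is enabled.
- The first enabled rule always belongs to processor $K$.
- The number of steps, the rule lists, $K$ and $|\Sigma|$ are polynomial, and $|\Sigma|$ is a power of two.
- Signals, rules and predicates are computable in polynomial time from the state and the seed.

**Proposition 6.** *(a) A machine with one processor can run any SQ-learner, with exponentially small additional failure probability.*

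*(b) A machine with $K\ge2$ processors and states of $O(W/K+W_0+n)$ bits can run any polynomial-time PAC-learner that uses space $W$ and outputs $W_0$ bits.*

*Proof.* Coins are read from the seed using a step counter.

(a) Rescale a query $\phi$ to $[0,1]$ and take a uniformly random threshold. Use two rules on the processor's own example, one for $\phi$ above the threshold and one for the opposite. Each firing records an independent bit of mean $\mathbb E[\phi]$. The average of $O(n/\tau^2)$ such bits answers the query.

(b) View the learner as a one-tape Turing machine that receives examples and leaves its output at the left end of the tape. Cut the tape into $K$ segments of length $O(W/K+W_0+n)$, one per processor, with examples and output inside the first segment. Start the head in segment $K$ and walk it left.

Every processor stores its segment and a time stamp. One processor is active. It also stores the control state and head position, and it increases its stamp with each firing. Ordinary steps use a rule whose predicate is always true. Signals are blank initially and whenever a processor is active.

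To hand control to $j$, the active processor becomes passive and signals $j$, the stamp, the control state and the head position. There are polynomially many such signals. A passive $j$ has a rule for each other processor and each signal addressed to $j$ with a stamp greater than its own. Firing it makes $j$ active with the signalled data. Signals already received have stamps that are too small, so exactly one rule is enabled.

To obtain an example, processor 1 hands control to processor 2, which hands it straight back. Processor 2 now holds a fresh example and stays passive. Processor 1 copies its $n+1$ bits, using two complementary rules for each. □

## 4 Algorithm: strong-selection dynamics for coexisting types

Fix a community machine with $K$ processors that halts within $t$ steps, and an inverse-polynomial $\delta$. Each processor will become an ecological niche with one resident type. One further type is needed for the current mutant.

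**Population ($M$, $\Delta$):** Set $m=K+5$ and take any polynomial $M\ge2Km$. Set $\Delta=nM$ and $d=2(M-1)$. Let $p$ be the largest power of $1/2$ that is at most $\min(b/(8M^2),\ \delta/K^2)$.

**Tags and niches ($\xi$, $C_i$, $U$):** The seed gives each challenge $z$ a *tag* with three parts: a sign $\xi(z)$, a bin in $\{1,\dots,1/p\}$, and a symbol $v(z)\in\Sigma$. Read these from the value at $z$ of a random polynomial of degree at most $T+2$ over $\mathbb F_{2^n}$. Then any $T+3$ distinct challenges have independent uniform tags.

For $i\le K$, let $C_i$ be the set of challenges in bin $i$. Let $U$ contain all remaining challenges. Put $\sigma(z)=\xi(z)f(z)$, and call $z$ *aligned* if $\sigma(z)=1$. A token is aligned if its challenge is.

**Phenotypes ($\psi$):** Let $N=\lceil6(t+K)|\Sigma|/\delta\rceil$, which will bound the number of successful mutations. Define three scales:

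$$\Theta=(N+1)(d+2),\qquad P=4M\Theta,\qquad A=4MP.$$

A genotype of niche $i$ has phenotype

$$g(z)=\frac{\xi(z)\psi(z)}{8A},\qquad \psi=-A-P\,\mathbf 1_E+\theta,\tag{3}$$

where the *territory* $E$ and the function $\theta$ depend on its role:

| Role | $E$ | $\theta$ |
|---|---|---|
| founder | $C_i\cup U$ | $d\,\mathbf 1_U$ |
| settler | $C_i\cup U$ | $d\,\mathbf 1_U-1$ |
| keeper of rank $r$ | $C_i$ | $r$ |
| tester of rank $r$ for a set $Q$ | $C_i$ | $r-1+d\,\mathbf 1_Q$ |

The initial genotype $x_0$ has $\psi=-A-2P$. During the first $N$ successful mutations, $|\theta|\le\Theta$, $|\psi+A|\le2P$ and $|g|\le1/4$.

Each scale has one job. The $A$ term removes mutants that are not aligned. The $P$ term makes each niche limit its own growth. The $\theta$ term carries out the computation.

**Mutations:** Keepers and testers store a state of their processor. Each mutation is a fast or a slow *move*. The fast moves are:

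1. $x_0$ becomes the founder of niche 1.
2. A founder becomes the settler of its niche.
3. A settler becomes a keeper of rank 0 holding its processor's initial state. If $i<K$, this keeper is flagged as a *pioneer*.
4. A keeper becomes a tester for the set of $z\in C_i$ whose symbol differs from the keeper's signal. This test leaves the state and flag unchanged.
5. A pioneer becomes a tester for $C_{i+1}$. This test removes the flag.
6. A tester of rank $r$ becomes a keeper of rank $r+d+2$, with the effect of its test applied.

The slow moves are:

7. A pioneer becomes the founder of niche $i+1$.
8. For each rule of its state, with processor $j$ and predicate $\phi$, an unflagged keeper becomes a tester for $\{z\in C_j:\phi(z,\xi(z),v(z))\}$. This test installs the rule's new state.
9. A keeper in a halting state becomes the *final genotype*. Its phenotype is the machine's hypothesis, and it never mutates.

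A tester has the rank of its parent. A genotype needs only $O(\log n)$ bits in addition to its state.

**Mutation rates ($\lambda$):** Let $J$ bound the number of moves of any genotype. The mutator produces each fast move with probability $1/J$ and each slow move with probability $\lambda/J$. The remaining parameters are

$$q=\frac{p}{4JM^2},\quad \lambda=\frac{q\delta}{N},\quad T=\Big\lceil\frac{N}{\lambda q\delta}\Big\rceil,\quad \gamma=\frac{b}{8A(M-1)},\quad \beta=\frac{2n}{\gamma}.$$

All are polynomial or inverse-polynomial.

**Scores ($\pi$):** Before the final genotype appears, Equation 1 reads $\omega_a=(1-b)w_a+\gamma\pi_a$, with the integer *score*

$$\pi_a=\sum_{a'\ne a}\sigma(z_{a'})\psi_a(z_{a'}).\tag{4}$$

## 5 Learnable environments are easy for three types

Let $\bar w_x$ be the mean of $w_x$ over the tags. In the *ideal process*, each new challenge receives an independent uniform tag. Each parent is drawn from the tokens of highest score, with probability proportional to $e^{\beta(1-b)\bar w_a}$. Stop both the real and ideal processes at the final genotype, or after $N$ successful mutations, or at any of the failures listed in the proof of Proposition 10.

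**Lemma 7.** *The real and ideal processes can be coupled to agree except with negligible probability.*

*Proof.* Draw $T+1$ challenges in advance, one for the initial type and one per round. They are distinct except with probability $(T+1)^2\nu$, and their real tags are then independent and uniform. Run the ideal process with these tags.

Condition on these challenges, their tags, and all other coins of the ideal process. This fixes the at most $T+1$ genotypes that arise, and the tags of all other challenges remain pairwise independent and uniform.

Each summand of $w_x=\sum_zD(z)f(z)g_x(z)$ depends on just one tag. The drawn challenges shift the sum from $\bar w_x$ by at most $(T+1)\nu$. The rest of the sum has variance at most $\sum_zD(z)^2\le\nu$. By Chebyshev's inequality,

$$|w_x-\bar w_x|\le(T+1)\nu+\nu^{1/4}$$

for all these genotypes, except with probability $(T+1)\sqrt\nu$. As in Equation 2, replacing $w$ by $\bar w$ along the run has negligible effect.

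The only term of $\psi$ that can depend on $\xi$ is $d\,\mathbf 1_Q$, and $Q$ lies in a single bin. Hence $|\bar w_x|\le dp/(8A)\le\gamma/4$. A token without the highest score is therefore at least $\gamma/2$ less fit than one with it. The chance that any such token is the parent is at most $Me^{-n}$ per event. □

**Alignment:** By Equation 4, the score $\pi_a$ is within $2P(M-1)<A/2$ of

$$-A\sum_{a'}\sigma(z_{a'})+A\sigma(z_a).$$

So *every aligned token outscores every token that is not aligned*. An aligned challenge harms everybody except the token that sheds it. This is finite-population spite [13], the effect that also drives the slow stage in [4].

This settles move 1. The founder has a larger $\psi$ than $x_0$ everywhere. So it outscores $x_0$ if both are aligned, and is outscored if neither is. Thus an aligned founder is always the parent, and any other founder never is.

**Settled communities:** Call the population *settled* if:

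- it has exactly one resident type in each niche founded so far;
- all residents are aligned;
- a resident founder has its challenge in $U$, and any other resident of niche $i$ has its challenge in $C_i$;
- at most one resident is a founder or settler.

A move that creates a tester is *open* if some resident's challenge lies in its set $Q$. Every other move of a resident is always open. A mutant within niche $i$ is *viable* if its move is open and its challenge is aligned and lies in $C_i$.

**Lemma 8.** *Let $y$ be a mutant of resident $x$ within the same niche of a settled population. As long as all resident types are present, a viable $y$ outscores $x$ at every abundance, and a single non-viable $y$ is outscored by $x$.*

*Proof.* We may assume that $y$ is aligned. Fix one of its tokens $a$. Equation 4 gives the gain function

$$\pi_y-\pi_x=\sum_{a'\ne a}(\psi_y-\psi_x)(z_{a'})+\big[\psi_x(z_x)-\psi_x(z_y)\big].\tag{5}$$

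The table lists the $M-1$ summands, and the value of the bracket when $z_y$ lies in the territory of $x$.

| Move | Summands | Bracket |
|---|---|---|
| founder to settler | $-1$ | $d$ if $z_y\in C_i$; $0$ if $z_y\in U$ |
| settler to keeper | $1$ | $0$ if $z_y\in C_i$; $-d$ if $z_y\in U$ |
| keeper to tester | $d\,\mathbf 1_Q(z_{a'})-1$ | $0$ |
| tester to keeper | $3$ or $d+3$ | at least $-d$ |

The second row uses that no resident's challenge is in $U$. Since $d=2(M-1)$, in each row the gain is positive for viable $y$ and negative for a single non-viable $y$.

If $z_y$ is outside the territory of $x$, the bracket is at most $d-P$. The gain is then at most $(d+3)(M-1)+d-P<0$. □

Next, the community has to survive these invasions. Consider a round that starts settled and has no mutant, a mutant within a niche, or a mutant from move 7. In the last case, suppose that no resident is a founder or settler, and that the new founder has its challenge in $U$ if it is aligned.

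The *members* of a niche are the tokens of its resident and of a viable mutant. An aligned new founder is the first member of a new niche. Call any other mutant a *stray*. Let $M_i$ count the members of niche $i$, and sum over founded niches to define

$$\Phi=\sum_i\max(m-M_i,\,0).$$

**Lemma 9.** *If such a round starts with $\Phi\le K+1$, then no niche empties and no stray reproduces. Except with probability $m2^{-n}$, the round ends with $\Phi\le K+1$.*

*Proof.* Initially every $M_i\ge4$, so the mutation removes no resident type. It raises $\Phi$ by at most $m$, to at most $m+K+1=2m-4$. Now proceed by induction over birth-death events.

While no niche is empty, a stray is outscored, by Lemma 8 or by alignment. So the parent is a member of some niche $j$.

Up to a term common to all members, the score of a member of niche $i$ is $-P(M_i-1)$ plus two corrections. The correction from $\theta$ is less than $P/4$ in absolute value. A stray contributes a further $\pm P$ to at most one niche, because territories of different niches are disjoint. The parent has the highest score, so $M_j<M_i+3/2$ for every $i$. That is,

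$$M_j\le\min_iM_i+1.\tag{6}$$

There are now two cases.

1. Suppose $\min_iM_i\le m-2$. Then the birth lowers $\Phi$ by one, so the event cannot raise it. The event lowers $\Phi$ unless the replaced token is in a niche of size at most $m$. That has probability at most $Km/M\le1/2$.
2. Suppose $\min_iM_i\ge m-1$. Then $\Phi\le K$ before the event and $\Phi\le K+1$ after it.

Thus $\Phi\le2m-4$ throughout. Emptying niche $i$ would require $M_i=1$ and a parent in another niche, which has size at most 2 by Equation 6. That would give $\Phi\ge2m-3$, so it cannot happen.

Once $\Phi\le K+1$, it stays so. Until then we are in the first case, and at most $m$ decreases are needed. The round contains $m$ disjoint blocks of $n$ events, and each fails to supply a needed decrease with probability at most $2^{-n}$. □

**Proposition 10.** *Suppose that the machine outputs a hypothesis of error at most $\epsilon\le1/8$ with probability $1-\delta$ on a diffuse family. Then the algorithm of Section 4 fixes such a hypothesis with probability $1-5\delta-n^{-\omega(1)}$, without ever holding more than $K+1$ types.*

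*Proof.* By Lemma 7, we can work in the ideal process. A move is *completed* when its mutant is present at the end of the round, or, for move 9, when it is produced. Stop at the first of these failures:

- (F1) A round leaves one of its original tokens unreplaced, or ends with $\Phi>K+1$.
- (F2) An aligned founder has its challenge outside $U$.
- (F3) A slow mutant is produced while a fast move is open.
- (F4) More than $N$ completed moves, or more than $T$ rounds, are needed.

**Each round ends settled:** This holds once move 1 is completed, and continues by induction. Without (F3), move 7 never occurs while a founder or settler is resident. Once a new niche is founded, some fast move stays open until the pioneer that founded it has lost its flag. So no niche is founded twice, and Lemma 9 applies in every round.

A stray never reproduces, so it dies. An aligned founder persists. While a viable $y$ is present, its parent type $x$ never reproduces. Hence one of $x$ and $y$ is extinct by the end of the round, and the other survives by Lemma 9. After move 1, every round therefore starts settled, with at most $K$ types.

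**Open moves get completed:** A viable $y$ wins if its first token is the last of the round's $M$ original tokens to be replaced. This happens within the round with probability at least $1/(2M)$. So in each round a given open fast move is completed with probability at least

$$\frac1M\cdot\frac1J\cdot\frac p2\cdot\frac1{2M}=q.$$

The factors are for choosing the niche, the move and a suitable tag, and for winning. The bound also holds for move 1. For an open slow move it becomes $\lambda q$.

**Keepers hold unbiased examples:** Consider a round with a viable mutant keeper $y$ in niche $i$. I claim that any tester in another niche came from move 4 or 5.

Indeed, a tester from move 8 arises only when no fast move is open. Its own move 6 is then the only open fast move until that move is completed. So no other niche produces a keeper in the meantime.

It follows that every type present, except possibly the parent type $x$, has $\psi$ constant on $C_i$. And $x$ never has the highest score while $y$ is present. Given viability, the course of the round is therefore independent of $z_y$ and its symbol.

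In the ideal process, bin and alignment are also independent of the challenge and its symbol. So, given the past, each new resident keeper has a challenge distributed as $D$ and an independent uniform symbol.

**The community runs the machine:** Moves 4 and 6 redraw a keeper's challenge until its symbol equals its signal. This takes $|\Sigma|$ draws on average and does not bias the challenge. Whenever no fast move is open, every resident is thus a keeper with the correct symbol. By alignment, $\xi(z)=f(z)$ for its challenge.

During founding, no move 8 is open at these times, because the machine's first rule belongs to processor $K$. After founding, move 8 is open exactly for the enabled rule. Completing it and the fast moves that follow installs the new state and redraws that processor's example. So the keepers follow the machine on independent examples, and some move is open until the final genotype appears.

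**Failures are rare:** (F1) has probability at most $2TM2^{-n}$. There are at most $K$ aligned founders, so (F2) has probability at most $K^2p\le\delta$.

The expected number of rounds with an open fast move is at most $N/q$. So (F3) has probability at most $\lambda N/q=\delta$.

A machine step takes $2|\Sigma|$ completed moves on average, and founding a niche takes at most $5|\Sigma|$. The expected total is at most $6(t+K)|\Sigma|\le\delta N$. Completing up to $N$ moves takes at most $N/(\lambda q)\le\delta T$ rounds on average. By Markov's inequality, (F4) has probability at most $2\delta$.

**The hypothesis fixes:** Return to the real process when the final genotype appears. If its error is at most $1/8$, its fitness is at least $\frac34\cdot\frac34-\frac14=\frac5{16}$. Every other type has fitness at most $1/4$. Since $\beta\ge16n$, except with negligible probability it is the parent of every birth in that round and replaces every token. It never mutates afterwards. □

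*Proof of the remaining parts of Theorems 1 and 2.* For Theorem 1(a), combine Propositions 6(a) and 10 with $K=1$. For Theorem 1(b), combine Propositions 6(b) and 10 with $K=2$.

For Theorem 2(a), note that $2n$ uniform challenges span $\mathbb F_2^n$ except with probability $2^{-n}$. Gaussian elimination therefore learns Parity with $W=O(n^2)$ and $W_0=n$. Taking $K=\min(k-1,n)$ gives genotypes of $O(n^2/k+n)$ bits. This is at most $L$ when $C$ is large enough. □

## 6 Discussion

Frequency-dependent selection does not need a well-chosen ecology to increase the power of evolution. A random ecology already takes it from CSQ to SQ. With a third type, it closes Valiant's gap between evolving and learning from examples on diffuse families.

**Short bursts versus lasting coexistence:** Kaznatcheev [4] sorted invasion games into four classes. In the fourth, each type is favoured when rare and fixation takes exponentially long. That class never arises in the Parity dynamics of [4], and in a mutation-limited population it only wastes time. In the construction above, such coexistence is what preserves an example. One lineage keeps its challenge in circulation while another records it through a series of substitutions. Proposition 5 shows that no sequence of two-type contests can do the same in a random ecology.

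**Diversity versus genome length:** By Theorem 2, a bounded number of types needs genomes of order $n^2$ bits to adapt to Parity. Genomes of order $n$ bits are enough if order $n$ types coexist. So a community can reach an adaptation whose discovery needs far more memory than any of its members has, with no exchange of genes. The final population is monomorphic, and the diversity that made the adaptation possible is gone.

**Scope of the results:** The hardness results allow any mutator and any representation. The positive results use an engineered mutator, as do the general simulations in [2]. They also use very strong selection and the absence of self-interaction, as does [4]. They describe what the model can compute, and I do not claim that natural communities work this way. I have not determined whether three types suffice under weak selection, or how the thresholds change when back-mutation can restore a lost type together with its challenge.
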